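# A short proof of the second-order complexity bounds for cubic regularization and trust-region methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould and Toint (2012) bounded the number of iterations that adaptive cubic regularization and the standard trust-region method need to reach an approximate second-order critical point. We derive their upper bounds for both algorithms from Taylor's theorem and one elementary lemma. The lemma shows that a large gradient and negative curvature both provide a model decrease that is cubic in the permitted step length, so the two cases need no separate theories. For the trust-region method, the shorter argument also improves the bound $O(\max[\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}])$ to $O(\max[\epsilon_g^{-2},\epsilon_H^{-3}])$, with no change to the algorithm. Neither exponent in the new bound can be reduced.

*Keywords:* evaluation complexity, nonconvex optimization, cubic regularization, trust-region methods, second-order critical points.

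## 1. Introduction

This note concerns iterative methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

in which $f$ is smooth and bounded below but need not be convex. At an iterate $x_k$, these methods use the gradient $g_k=\nabla f(x_k)$ and a symmetric matrix $B_k$, which is either the Hessian $H_k=\nabla^2f(x_k)$ or an approximation of it. Given $\epsilon_g,\epsilon_H\in(0,1)$, we ask how many iterations can pass before

$$\|g_k\|\le\epsilon_g\quad\text{and}\quad \tau_k\overset{\rm def}{=}\lambda_{\min}(B_k)\ge-\epsilon_H, \tag{1.2}$$

where the norm is Euclidean and $\lambda_{\min}$ is the least eigenvalue.

Building on work of Nesterov and Polyak [14], Cartis, Gould and Toint [5] answered this question for two algorithms. Their Theorem 2.9 gives $O(\max[\epsilon_g^{-2},\epsilon_H^{-3}])$ iterations for Adaptive Regularization with Cubics (ARC), and $O(\max[\epsilon_g^{-3/2},\epsilon_H^{-3}])$ if the steps are computed more accurately. Their Theorem 4.7 gives $O(\max[\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}])$ for the trust-region method. The stopping test is displayed in [5] with $H_k$ in place of $B_k$, but the proofs there use (1.2). The two tests agree for exact Hessians, and Section 4 shows that the displayed test may never be met otherwise.

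The proofs in [5] use thirteen lemmas, several of them imported from [2,3,8]. The trust-region bound has since been extended to more general update rules, with the same order [10,15]. A textbook treatment is given in [7, Theorem 3.2.6]; we know it through the account in [13], according to which it also rests on a lower bound on the radius proportional to the tolerance. The most concise analyses we know alter the algorithms. For regularization, [6] imposes a second-order condition on the model at the computed step. For trust regions, Curtis, Lubberts and Robinson [9] obtain $O(\max[\epsilon_g^{-2},\epsilon_H^{-3}])$ in six lemmas by tying the radius to $\|g_k\|$ or to $|\tau_k|$, and they remark that it is unclear how to do so for the traditional update. Gratton, Royer and Vicente [11] improve the dependence on $\epsilon_g$ by computing first- and second-order steps separately.

The trust-region proofs in [5,9] handle gradient and curvature in parallel, each with its own decrease formula and its own threshold for accepting a step. We merge the two at the outset. For any prescribed $K>0$, and every $r$ up to a multiple of $\min[\epsilon_g^{2/3},\epsilon_H]$, we exhibit a vector of length at most $r$ that lowers the quadratic model by at least $Kr^3$. The Taylor error and the regularization term are also cubic, so a suitable $K$ absorbs either one. This removes the analysis of the Cauchy point and the eigenpoint for both models, the separate acceptance thresholds, and the assumption of a Lipschitz gradient.

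The other ingredients are known, and we prove them where they are used. Comparison with points on two rays is classical [8], and the balance between $\|g_k\|^2$ and $|\tau_k|^3$ appears in the radius rule of [9]. The bound on the regularization weight and the argument for the exponent $3/2$ follow [2,3,14]. The counting of rejected steps follows [3,12].

Section 2 proves the lemma and the ARC bounds. Section 3 gives an example of slow convergence, on which the upper bounds do not depend. Section 4 treats the trust-region method and compares the two algorithms, and Section 5 concludes.

## 2. The ARC algorithm and its complexity

Define the quadratic and cubic models

$$q_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle,\qquad m_k(s)=q_k(s)+\tfrac13\sigma_k\|s\|^3. \tag{2.1}$$

Fix $\kappa_{\rm snc}\in(0,1]$. Whenever $\tau_k<0$, the algorithm selects a unit vector $u_k$ with

$$\langle g_k,u_k\rangle\le0\quad\text{and}\quad\langle u_k,B_ku_k\rangle\le\kappa_{\rm snc}\tau_k. \tag{2.2}$$

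Let $\mathcal R_k$ consist of the ray $\{-\alpha g_k:\alpha\ge0\}$ together with, if $\tau_k<0$, the ray $\{\alpha u_k:\alpha\ge0\}$. The Cauchy condition and the eigencondition of [5] say precisely that the step $s_k$ satisfies

$$m_k(s_k)\le m_k(p)\quad\text{for all }p\in\mathcal R_k. \tag{2.3}$$

The step must also satisfy

$$\langle g_k,s_k\rangle+\langle s_k,B_ks_k\rangle+\sigma_k\|s_k\|^3=0,\qquad \langle s_k,B_ks_k\rangle+\sigma_k\|s_k\|^3\ge0. \tag{2.4}$$

An optional accuracy requirement, with a fixed $\kappa_\theta\in(0,1)$, is

$$\big\|g_k+B_ks_k+\sigma_k\|s_k\|s_k\big\|\le\kappa_\theta\min[1,\|s_k\|]\,\|g_k\|. \tag{2.5}$$

> **Algorithm 2.1: ARC**
>
> **Step 0.** Choose $x_0$, $\sigma_0\ge\sigma_{\min}>0$, $0<\eta_1\le\eta_2<1$ and $1<\gamma_1\le\gamma_2$. Repeat Steps 1–4 for $k=0,1,\dots$
>
> **Step 1.** Form $g_k$ and $B_k$, and stop if (1.2) holds.
>
> **Step 2.** Find $s_k$ obeying (2.3), (2.4) and, optionally, (2.5). Its predicted decrease is $d_k=-m_k(s_k)$.
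>
> **Step 3.** Let $\rho_k=(f(x_k)-f(x_k+s_k))/d_k$. The next iterate is $x_k+s_k$ when $\rho_k\ge\eta_1$, and $x_k$ when $\rho_k<\eta_1$.
>
> **Step 4.** Pick
> $$\sigma_{k+1}\in\begin{cases}[\sigma_{\min},\sigma_k]&\text{if }\rho_k>\eta_2,\\ [\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}$$

The strict inequality $\gamma_1>1$ is implicit in [5], where Lemma 2.6 divides by $\log\gamma_1$. Before termination, $m_k$ takes negative values on $\mathcal R_k$ arbitrarily near the origin, so $d_k>0$. We call iteration $k$ *successful* if $\rho_k\ge\eta_1$, and write $\mathcal S$ for the set of such iterations.

Our assumptions are those of [5], without the Lipschitz continuity of the gradient.

**A.1:** $f\in C^2(\mathbb R^n)$, and $\|\nabla^2f(x_k+ts_k)-H_k\|\le L_Ht\|s_k\|$ for all $k$ and all $t\in[0,1]$.

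**A.2:** $f\ge f_{\rm low}$ on $\mathbb R^n$.

**A.3:** There are $\kappa_{\rm B}>1$ and $\kappa_{\rm BH}>0$ such that $\|B_k\|\le\kappa_{\rm B}$ and $\|(H_k-B_k)s_k\|\le\kappa_{\rm BH}\|s_k\|^2$ for all $k$.

Constants hidden in $O(\cdot)$ depend only on $L_H$, $\kappa_{\rm B}$, $\kappa_{\rm BH}$, $f(x_0)-f_{\rm low}$ and the parameters of the algorithm. The upper bounds hold for all $\epsilon_g,\epsilon_H\in(0,1)$.

Put $L=L_H+\kappa_{\rm BH}$. By A.1 and A.3, $\|(\nabla^2f(x_k+ts_k)-B_k)s_k\|\le L\|s_k\|^2$ for $t\in[0,1]$. Taylor's theorem therefore gives

$$f(x_k+s_k)-f(x_k)\le q_k(s_k)+L\|s_k\|^3,\qquad \|\nabla f(x_k+s_k)-g_k-B_ks_k\|\le L\|s_k\|^2. \tag{2.6}$$

A successful iteration lowers $f$ by at least $\eta_1d_k$, and the others leave it unchanged. Hence, by A.2,

$$\sum_{k\in\mathcal S}d_k\le\kappa_f\overset{\rm def}{=}\frac{f(x_0)-f_{\rm low}}{\eta_1}. \tag{2.7}$$

The following lemma involves only $q_k$, so it serves both algorithms.

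**Lemma 2.1.** *Let $\|B_k\|\le\kappa_{\rm B}$, let $K>0$, and define*

$$r_g=\left(\frac{\epsilon_g}{K+\kappa_{\rm B}}\right)^{2/3},\qquad r_H=\frac{\kappa_{\rm snc}\,\epsilon_H}{2K}. \tag{2.8}$$

*Suppose that either $\|g_k\|>\epsilon_g$ and $0<r\le r_g$, or $\tau_k<-\epsilon_H$ and $0<r\le r_H$. Then some $p\in\mathcal R_k$ satisfies*

$$\|p\|\le r\quad\text{and}\quad q_k(p)\le-Kr^3.$$

**Proof.** In the first case take $p=-r^{3/2}g_k/\|g_k\|$. Then $\|p\|\le r$ because $r_g<1$, and

$$q_k(p)\le-\epsilon_gr^{3/2}+\kappa_{\rm B}r^3\le-Kr^3.$$

In the second case take $p=ru_k$. By (2.2), $q_k(p)\le-\frac12\kappa_{\rm snc}\epsilon_Hr^2\le-Kr^3$. □

Note that $r_g^{-3}$ and $r_H^{-3}$ are constant multiples of $\epsilon_g^{-2}$ and $\epsilon_H^{-3}$.

**Theorem 2.2** (Theorem 2.9 in [5])**.** *Under A.1–A.3, Algorithm 2.1 reaches (1.2) within*

$$O(\max[\epsilon_g^{-2},\epsilon_H^{-3}])$$

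*iterations, successful or not. If every step satisfies (2.5), it does so within*

$$O(\max[\epsilon_g^{-3/2},\epsilon_H^{-3}])$$

*iterations.*

**Proof.** If $\sigma_k\ge3L$, then (2.6) gives $\rho_k\ge1$, so $\sigma_{k+1}\le\sigma_k$. Hence, for all $k$,

$$\sigma_{\min}\le\sigma_k\le\sigma_{\max}\overset{\rm def}{=}\max[\sigma_0,3\gamma_2L].$$

An unsuccessful iteration multiplies $\sigma_k$ by at least $\gamma_1$, so at most $\ell=\log(\sigma_{\max}/\sigma_{\min})/\log\gamma_1$ of them occur in a row. There are thus at most $(\ell+1)(|\mathcal S|+1)$ iterations, and it suffices to bound $|\mathcal S|$.

Apply Lemma 2.1 with $K=1+\frac13\sigma_{\max}$. By (2.3), $d_k\ge-m_k(p)\ge r^3$, where we may take $r=r_g$ if $\|g_k\|>\epsilon_g$, and $r=r_H$ if $\tau_k<-\epsilon_H$. By (2.7), at most $\kappa_fr_g^{-3}$ successful iterations have $\|g_k\|>\epsilon_g$, and at most $\kappa_fr_H^{-3}$ have $\tau_k<-\epsilon_H$. This proves the first bound.

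Under (2.5) we improve the first of these two counts. Let $k\in\mathcal S$ and $w=g_k+B_ks_k$. Inserting $\|g_k\|\le\|w\|+\kappa_{\rm B}\|s_k\|$ in (2.5) gives

$$\|w\|\le\kappa_\theta\|w\|+(\kappa_{\rm B}+\sigma_{\max})\|s_k\|^2.$$

With (2.6), this yields $\|g_{k+1}\|\le\kappa_g\|s_k\|^2$, where $\kappa_g=L+(\kappa_{\rm B}+\sigma_{\max})/(1-\kappa_\theta)$. Then, by (2.4),

$$d_k=\tfrac12\langle s_k,B_ks_k\rangle+\tfrac23\sigma_k\|s_k\|^3\ge\tfrac16\sigma_k\|s_k\|^3\ge\tfrac16\sigma_{\min}\left(\frac{\|g_{k+1}\|}{\kappa_g}\right)^{3/2}.$$

By (2.7), only $O(\epsilon_g^{-3/2})$ successful iterations end at a point whose gradient norm exceeds $\epsilon_g$. Each successful iteration after the first starts where the previous one ended, so at most one more than this number start at such a point. □

## 3. An example of slow convergence

The exponent of $\epsilon_H$ was shown to be optimal in [5] by Hermite interpolation. We give a compact form of that construction, arranged so that one function serves both algorithms.

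Fix $\delta\in(0,\frac23]$ and $c>0$, and let

$$h_k=(1+ck)^{-1/3-\delta},\qquad\theta_k=h_{k+1}/h_k,\qquad x_0=0,\qquad x_{k+1}=x_k+h_k.$$

Then $x_k\to\infty$, $\sum_k h_k^3<\infty$ and $1/(1+c)\le\theta_k<1$. The polynomials

$$\phi_k(t)=t(1-t)^2-\theta_kt^2(1-t)+\big(15\eta_1-\tfrac52(1-\theta_k)\big)t^2(1-t)^2$$

have uniformly bounded coefficients, and

$$\phi_k(0)=\phi_k(1)=0,\qquad\phi_k'(0)=1,\qquad\phi_k'(1)=\theta_k,\qquad\int_0^1\phi_k(t)\,dt=\tfrac12\eta_1.$$

Define a continuous function $f$ by $f(x)=\cos x$ for $x\le0$ and

$$f'(x_k+th_k)=-h_k^2\phi_k(t)\qquad(t\in[0,1],\ k\ge0). \tag{3.1}$$

The first two derivatives match at every junction, and

$$g_k=0,\qquad H_k=-h_k,\qquad f(x_k)-f(x_{k+1})=\tfrac12\eta_1h_k^3. \tag{3.2}$$

On the $k$th interval $f''=-h_k\phi_k'$ and $f'''=-\phi_k''$, so $f'$ and $f''$ are globally Lipschitz. Moreover, $\int_0^\infty|f'|$ is at most a multiple of $\sum_kh_k^3$, so $f$ is bounded. Thus A.1–A.3 hold with $B_k=H_k$.

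With $\sigma_k=1$, the step $s_k=h_k$ minimizes $m_k$ globally and satisfies (2.3)–(2.5). It has $d_k=h_k^3/6$ and $\rho_k=3\eta_1$, so it is accepted and $\sigma_{k+1}=1$ is allowed. The points $x_k$ therefore form a run of Algorithm 2.1. This run stops only when $h_k\le\epsilon_H$, which requires

$$k\ge c^{-1}\big(\epsilon_H^{-3/(1+3\delta)}-1\big). \tag{3.3}$$

Since $\delta$ can be arbitrarily small, the exponent $3$ cannot be lowered. The corresponding example for the exponent $3/2$ is in [4].

## 4. Second-order complexity of the trust-region method

The trust-region method uses the model $q_k$ and restricts the step to a ball of radius $\Delta_k$. The conditions of [5] on the step become

$$\|s_k\|\le\Delta_k\quad\text{and}\quad q_k(s_k)\le q_k(p)\ \text{ for all }p\in\mathcal R_k\text{ with }\|p\|\le\Delta_k. \tag{4.1}$$

> **Algorithm 4.1: Trust region**
>
> **Step 0.** Choose $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Repeat Steps 1–4 for $k=0,1,\dots$
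>
> **Step 1.** Form $g_k$ and $B_k$, and stop if (1.2) holds.
>
> **Step 2.** Find $s_k$ obeying (4.1). Its predicted decrease is $d_k=-q_k(s_k)$.
>
> **Step 3.** Determine $\rho_k$ and $x_{k+1}$ as in Algorithm 2.1.
>
> **Step 4.** Pick
> $$\Delta_{k+1}\in\begin{cases}[\Delta_k,\gamma_3\Delta_k]&\text{if }\rho_k>\eta_2,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1.\end{cases}$$

We define $\mathcal S$ as before. The derivations of (2.6) and (2.7) apply unchanged. Since $\epsilon_H<1$, the next result contains Theorem 4.7 of [5].

**Theorem 4.1.** *Under A.1–A.3, Algorithm 4.1 reaches (1.2) within*

$$O(\max[\epsilon_g^{-2},\epsilon_H^{-3}]) \tag{4.2}$$

*iterations, successful or not.*

**Proof.** Take $K=2L/(1-\eta_2)$ in (2.8), and let $r_*=\min[r_g,r_H]$. Before termination, Lemma 2.1 applies with $r=\min[\Delta_k,r_*]$, so (4.1) gives

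$$d_k\ge K\min[\Delta_k,r_*]^3. \tag{4.3}$$

If $\Delta_k\le r_*$, then (2.6) and (4.3) give

$$1-\rho_k\le\frac{L\Delta_k^3}{d_k}\le\frac LK<1-\eta_2,$$

so $\Delta_{k+1}\ge\Delta_k$. If $\Delta_k>r_*$, then $\Delta_{k+1}\ge\gamma_1r_*$. Hence $\Delta_k\ge\Delta_{\min}\overset{\rm def}{=}\min[\Delta_0,\gamma_1r_*]$ for all $k$, and (4.3) and (2.7) yield

$$|\mathcal S|\le\kappa_fK^{-1}\Delta_{\min}^{-3}.$$

If $U$ of the first $k$ iterations are unsuccessful, then $\Delta_{\min}\le\Delta_k\le\Delta_0\gamma_3^{|\mathcal S|}\gamma_2^{U}$, and so

$$U\,|\log\gamma_2|\le|\mathcal S|\log\gamma_3+\log(\Delta_0/\Delta_{\min}).$$

Since $\log t\le t^3$, both counts are $O(\Delta_{\min}^{-3})$. By (2.8), this is (4.2). □

The improvement over [5] comes from the lower bound on the radius. It is of order $\min[\epsilon_g^{2/3},\epsilon_H]$ here, against $\min[\epsilon_g,\epsilon_H]$ there, because we use the cubic error estimate in the gradient case too.

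Neither exponent in (4.2) can be lowered. For $\epsilon_H$, take the function of Section 3 with $c=1/\gamma_2-1$, and let $s_k=\Delta_k=h_k$. This step minimizes $q_k$ over the trust region. By (3.2), $d_k=h_k^3/2$ and $\rho_k=\eta_1$. The step is accepted, and $\Delta_{k+1}=\theta_k\Delta_k$ is allowed because $\gamma_2\le\theta_k<1$. Thus (3.3) applies to Algorithm 4.1 as well.

For $\epsilon_g$, the classical zigzag of steepest descent [1] suffices. Let

$$\mu=\epsilon_g^2,\qquad f(y,z)=\tfrac12(y^2+\mu z^2),\qquad x_0=(2\epsilon_g,2/\epsilon_g),\qquad B_k=H_k,\qquad\Delta_k=6.$$

Then $f(x_0)\le4$, and A.1–A.3 hold with constants independent of $\epsilon_g$. By induction from $g_0=(2\epsilon_g,2\epsilon_g)$, the two components of $g_k$ have equal modulus, and $s_k=-2g_k/(1+\mu)$ satisfies (4.1) with $\rho_k=1$. Consequently

$$\|g_k\|=2\sqrt2\,\epsilon_g\left(\frac{1-\mu}{1+\mu}\right)^k\ge2\sqrt2\,\epsilon_g(1-2k\mu)>\epsilon_g\qquad\text{for }k\le\tfrac14\epsilon_g^{-2}.$$

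The sharpness of the trust-region bound of [5] was left open there for $\epsilon_g\le\epsilon_H$. In that range, the ratio of (4.2) to that bound is of order $\max[\epsilon_H,(\epsilon_g/\epsilon_H)^2]$. The earlier bound is therefore not sharp when $\epsilon_H$ and $\epsilon_g/\epsilon_H$ both tend to zero.

Without (2.5), the bounds for ARC and the trust-region method have the same order. With (2.5), they compare as follows.

- For $\epsilon_H\le\epsilon_g^{2/3}$, both are $O(\epsilon_H^{-3})$.
- For $\epsilon_g^{2/3}<\epsilon_H<\epsilon_g^{1/2}$, the ARC bound is $O(\epsilon_H^{-3})$, smaller than the trust-region bound $O(\epsilon_g^{-2})$.
- For $\epsilon_H\ge\epsilon_g^{1/2}$, they are $O(\epsilon_g^{-3/2})$ and $O(\epsilon_g^{-2})$, respectively.

It remains to explain why (1.2) must refer to $B_k$. Apply either algorithm to $f(y,z)=y^4+\cos z$ from $(1,0)$, with $B_k=\operatorname{diag}(12y_k^2,0)$. Let $s_k$ minimize the model along $-g_k$, within the trust region if there is one. These steps meet all the stated conditions, are parallel to the $y$-axis, and have length at most $y_k/3$. The iterates stay in $(0,1]\times\{0\}$ and $(H_k-B_k)s_k=0$, so all the assumptions of [5] hold. Yet $\lambda_{\min}(H_k)=-1$ for every $k$.

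A conclusion about $H_k$ therefore needs more than A.3. It is enough, for example, that $\|H_k-B_k\|\le\epsilon_H/2$ at the last iterate. Theorems 2.2 and 4.1, applied with tolerance $\epsilon_H/2$, then give $\lambda_{\min}(H_k)\ge-\epsilon_H$ within the same order of iterations.

## 5. Summary and perspectives

Both complexity theorems of [5] follow from Lemma 2.1, Taylor's theorem and elementary counting. In ARC the free constant $K$ absorbs the regularization term, and in the trust-region method it absorbs the model error. The argument needs no Lipschitz constant for the gradient, and it gives the unmodified trust-region method the order of complexity obtained in [9] with a different radius rule.

The proof of Theorem 4.1 uses only the cubic decrease (4.3), a cubic bound on the model error, and the update rules. It would be natural to try it on the wider families of radius updates in [10,15], whose stated bounds still contain the product $\epsilon_g^{-2}\epsilon_H^{-1}$.
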